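# SAVER: Decentralized Constrained Min-Max Learning with Optimal Communication and Sample Complexities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonconvex-strongly-concave min-max learning over a network of $m$ agents with $n$ samples each, with constraints on both variables and a nonsmooth regularizer. The PRECISION algorithm of Liu, Zhang, Lu and Liu finds an $\epsilon$-stationary point with $O(m\sqrt n\,\epsilon^{-2})$ samples and $O(\epsilon^{-2})$ communication rounds, leaving the dependence on the condition number $\kappa$ and on the network implicit. We propose SAVER (smoothed, accelerated, variance-reduced descent ascent) and a variant SAVER$^+$. Up to additive terms independent of $\epsilon$, they use
$$O\Big(\min\big\{\sqrt{mn}\,\kappa,\ (mn)^{3/4}\sqrt\kappa,\ n\sqrt{m\kappa}\big\}\,\epsilon^{-2}\Big)$$
samples and $O(D\sqrt\kappa\,\epsilon^{-2})$ rounds, where $D$ is the network diameter. If every sample loss is concave in the inner variable, $O(\sqrt{mn\kappa}\,\epsilon^{-2})$ samples suffice. We prove matching lower bounds for zero-respecting algorithms, for both sample bounds and, on networks such as paths, rings and grids, for communication. The results are also new on a single machine, where they close the gaps under individual smoothness left open by Zhou (2026).

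## 1 Introduction

In decentralized learning, agents train a common model on private data and exchange messages only with their neighbors. Robust training, fair classification and AUC maximization lead to min-max objectives in this setting. These objectives are often nonconvex in the outer variable and strongly concave in the inner one (NCX-SCV), and both variables may be constrained.

Liu, Zhang, Lu and Liu [1] solved this problem with $O(m\sqrt n\,\epsilon^{-2})$ samples and $O(\epsilon^{-2})$ rounds. Later decentralized variance-reduced methods [2, 3] have an explicit factor $\kappa^2$ in both complexities. For centralized unconstrained problems with $N=mn$ samples, the factor $\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}$ is now known to be optimal up to logarithms under *mean-square* smoothness [8, 9]. However, [1] assumes that every sample loss is smooth and that every local objective is strongly concave. The optimal complexity under these assumptions was not known.

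There are three technical challenges. First, acceleration amplifies gradient errors, including those caused by inexact outer updates. Second, concavity of the sample losses controls the variance of inner gradients but not that of outer gradients. Third, the hard instances of [8, 9] give each link of a chain to a single sample, which makes that sample loss $\sqrt N$ times less smooth than allowed.

Our main results are as follows.

- **Upper bound without componentwise assumptions.** SAVER needs $O(\min\{\sqrt N\kappa,N^{3/4}\sqrt\kappa\}\epsilon^{-2})$ samples and, in the same run, $O(D\sqrt\kappa\,\epsilon^{-2})$ rounds. It handles both constraints, and neither leading term contains a logarithm.
- **Polynomially smaller bounds from concavity.** SAVER$^+$ needs $O(n\sqrt{m\kappa}\,\epsilon^{-2})$ samples when the local objectives are concave in the inner variable, and $O(\sqrt{N\kappa}\,\epsilon^{-2})$ when the sample losses are. For general coupling, the latter improves the best centralized bound by the factor $\min\{\sqrt\kappa,N^{1/4}\}$.
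- **Matching lower bounds.** We replace the usual dual path by an $N$-ary tree, which keeps every sample loss smooth. This one construction shows that the resulting sample bounds are optimal for zero-respecting algorithms, and it also gives a communication lower bound.

Section 2 gives the preliminaries and related work. Section 3 presents the algorithms and theorems, and Section 4 concludes. All proofs are in the appendices.

## 2 Preliminaries and related work

### 2.1 Preliminaries of Decentralized Min-Max Optimization

**1) Network formulation.** The agents form a fixed connected undirected graph of diameter $D$. The mixing matrix $\mathbf M$ is symmetric and doubly stochastic, and its off-diagonal entries are positive on edges and zero elsewhere. Its second largest eigenvalue in magnitude is $\lambda<1$. The problem is
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ F(x,y)+h(x),\qquad F=\frac1m\sum_{i=1}^mF_i,\qquad F_i=\frac1n\sum_{j=1}^nf_{ij}.\tag{1}$$
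The sets $\mathcal X\subseteq\mathbb R^{p_1}$ and $\mathcal Y\subseteq\mathbb R^{p_2}$ are closed and convex. The sum $\psi$ of $h$ and the indicator of $\mathcal X$ is proper, closed and convex. Every agent can evaluate the proximal map of $\psi$ and project onto $\mathcal Y$. Write $N=mn$ and
$$y^*(x)=\arg\max_{y\in\mathcal Y}F(x,y),\qquad J(x)=F(x,y^*(x)),\qquad Q=J+\psi,\qquad Q^*=\inf Q.$$

An algorithm finds an *$\epsilon$-stationary point* if all agents output the same feasible pair $(x,y)$ and $\mathbb E\,\mathfrak M(x,y)\le\epsilon^2$, where
$$\mathfrak M(x,y)=\operatorname{dist}^2\big(0,\ \nabla_xF(x,y^*(x))+\partial\psi(x)\big)+L^2\|y-y^*(x)\|^2\tag{2}$$
and $L$ is the smoothness constant. When $\psi=0$, the first term is $\|\nabla J(x)\|^2$. This criterion covers the errors measured in [1]: both consensus errors are zero, and (2) bounds the inner error and the proximal gradient residual.

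**Definition 1 (Sample complexity).** An incremental first-order oracle (IFO) call returns one gradient $\nabla f_{ij}(x,y)$ at agent $i$. The sample complexity is the expected number of calls in the whole network.

**Definition 2 (Communication complexity).** This is the number of rounds, where in one round every agent may send a vector to its neighbors.

**Definition 3 (Zero-respecting algorithm).** An agent *knows* a coordinate if it was nonzero in one of that agent's IFO answers, or if a neighbor knew it before the latest round. An algorithm is zero-respecting if each agent's query points and output are supported on coordinates it knows. All choices, including when to stop, may be adaptive and random.

For $m=1$, this is the class used in [8].

**2) Motivating application examples.** The robust regression model in [1] has sample losses $y_{ij}l_{ij}(x)-V(y)+g(x)$, with a logistic loss $l_{ij}$ and a convex quadratic $V$. In its AUC maximization model, each sample loss is a concave quadratic in $y$. In both cases every $f_{ij}$ is concave in $y$, while the coupling need not be bilinear. SAVER$^+$ exploits this structure.

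### 2.2 Related Work

Let $\mu$ be the strong concavity modulus and $\Delta$ the initial gap, both specified in Section 3.3. Put $\kappa=L/\mu$, $S=L\Delta/\epsilon^2$ and
$$\mathcal C_A=\min\{\sqrt N\kappa,\ N^{3/4}\sqrt\kappa\},\qquad \mathcal C_B=\min\{\mathcal C_A,\ n\sqrt{m\kappa}\},\qquad \mathcal C_C=\sqrt{N\kappa}.$$

**1) Centralized NCX-SCV min-max optimization.** With full gradients, the complexity is $\tilde\Theta(\sqrt\kappa S)$ [5, 6]. For finite sums, SREDA [7] has leading term $\sqrt N\kappa^2S$ for large $N$, and Catalyst [5] needs $\tilde O((N+N^{3/4}\sqrt\kappa)S)$ calls.

Zhou [8] and Peng, Tang and Jia [9] proved that the unconstrained complexity under mean-square smoothness is $\tilde\Theta(N+\mathcal C_AS)$. The lower bound of [9] holds for all randomized algorithms. Its upper bound carries a factor $\log^2(2+\kappa)$, which is absent from the leading term when $\kappa=O(\sqrt N)$. Under individual smoothness, [8] leaves the complexity open, both for bilinear and for general coupling. Table 1 summarizes the comparison.

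*Table 1. Coefficient of $S$ in the centralized sample complexity. The $\Theta$ entries refer to zero-respecting algorithms.*

| Class | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Mean-square smooth | $\tilde O(\mathcal C_A)$ [8, 9] | $\mathcal C_A$ [8, 9] | $O(\mathcal C_A)$ |
| Individually smooth | $\tilde O(\mathcal C_A)$ | $\max\{\sqrt N,\min\{\kappa,\sqrt{N\kappa}\}\}$ [8, 10] | $\Theta(\mathcal C_A)$ |
| Also concave components | $\tilde O(\mathcal C_A)$ | as in the row above | $\Theta(\sqrt{N\kappa})$ |
| Bilinear class of [8] | $\tilde O(\min\{\sqrt N\kappa,N+\sqrt{N\kappa}\})$ [8] | as in the row above | $\Theta(\sqrt{N\kappa})$ |

**2) Decentralized min-max optimization.** DREAM [2] replaces $m\sqrt n$ by $\sqrt{mn}$, but allows no outer constraint or regularizer. VRLM [3] allows regularizers on both variables and builds on the full-gradient method of [4]. An accelerated full-gradient method with exact averaging would use $\tilde O(D\sqrt\kappa S)$ rounds, but $\tilde O(N\sqrt\kappa S)$ samples.

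To compare network factors in Table 2, recall that Chebyshev polynomials give $D=O(\log(2m)/\sqrt{1-\lambda})$ [22].

*Table 2. Leading terms for decentralized variance-reduced methods.*

| Algorithm | Constraints | Samples | Rounds |
|---|---|---|---|
| PRECISION [1] | $x$ and $y$ | $m\sqrt n\,\epsilon^{-2}$ ($\kappa,\lambda$ hidden) | $\epsilon^{-2}$ ($\kappa,\lambda$ hidden) |
| VRLM [3] | $x$ and $y$ | $m\sqrt n\,\kappa^2\epsilon^{-2}$ ($\lambda$ hidden) | $\kappa^2\epsilon^{-2}$ ($\lambda$ hidden) |
| DREAM [2] | $y$ | $\sqrt{mn}\,\kappa^2\epsilon^{-2}$ | $\kappa^2\epsilon^{-2}\log m/\sqrt{1-\lambda}$ |
| **SAVER / SAVER$^+$** | $x$ and $y$ | $\mathcal C_B\,\epsilon^{-2}$, or $\mathcal C_C\,\epsilon^{-2}$ for concave $f_{ij}$ | $D\sqrt\kappa\,\epsilon^{-2}$ |

## 3 Solution Approach

Dividing the objective, $\Delta$ and $\epsilon$ by $L$ changes neither $\kappa$ nor $S$. We therefore describe the algorithms for $L=1$ and $\mu=1/\kappa$.

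### 3.1 The SAVER Algorithm

SAVER uses $r=2$ and SAVER$^+$ uses $r=1$ in the following parameters:
$$\begin{gathered}\gamma=\max\{\mu,N^{-1/r}\},\quad \tau=\sqrt{\mu/(8\gamma)},\quad T=\lceil4/\sqrt\gamma\rceil,\quad b=8T\gamma^{1-r},\quad \theta=\tau/40,\\ q=\lceil\sqrt{N\gamma^r}\rceil,\quad b'=3200\,q\gamma^{-r},\quad K_0=\lceil4\tau^{-1}\ln(3\kappa^3)\rceil,\quad K=\lceil2^{15}S/\tau\rceil.\end{gathered}\tag{3}$$
Note that $\gamma\le1$ and $\tau<1/2$. We also set
$$a_t=\frac{2t}{T(T+1)},\qquad A_t=\sum_{s\le t}a_s=\frac{t(t+1)}{T(T+1)},\qquad \beta_t=\gamma\Big(1+\frac tT\Big).$$

The agents communicate only to form network-wide sums. Each sum is computed exactly with at most $2D$ multiplications by $\mathbf M$ (Lemma 4), so all agents hold the same iterates.

For points $\pi,\pi'\in\mathcal X\times\mathcal Y$, the *sampled difference* $\mathsf d_b(\pi,\pi')$ keeps each sample independently with probability $p=\min\{1,b/N\}$ and returns $(Np)^{-1}\sum_{\rm kept}(\nabla f_{ij}(\pi)-\nabla f_{ij}(\pi'))$. Every use draws fresh samples and costs at most $2b$ calls in expectation. Its mean is $\nabla F(\pi)-\nabla F(\pi')$. For $\bullet\in\{x,y\}$, the corresponding block satisfies
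$$\mathbb E\|\mathsf d^\bullet_b-\mathbb E\,\mathsf d^\bullet_b\|^2\le b^{-1}\operatorname{avg}_{ij}\|\nabla_\bullet f_{ij}(\pi)-\nabla_\bullet f_{ij}(\pi')\|^2,\tag{4}$$
where $\operatorname{avg}_{ij}$ is the average over all $N$ samples.

An *epoch* takes a state $(x,y,v)\in\operatorname{dom}\psi\times\mathcal Y\times\mathcal Y$ and a center $z$, and consists of four steps.

- **Step 1 (Extrapolation).** Put
$$\tilde v=(1-\tau)v+\tau y,\qquad c=(1-\tau)y+\tau\tilde v,\qquad \mathcal W=(1-\tau)y+\tau\mathcal Y\subseteq\mathcal Y.$$
The *reference point* of SAVER is $\check y=c$. The epoch is given *snapshots* $\hat s\approx\nabla_xF(x,c)$ and $\hat g\approx\nabla_yF(x,\check y)$. Set $x_0=x$ and $w_0=\bar w_0=c$, and repeat Steps 2 and 3 for $t=1,\dots,T$.

- **Step 2 (Outer proximal update).** Let $u_t=(A_{t-1}\bar w_{t-1}+a_tw_{t-1})/A_t$ and $\pi_t=(x_{t-1},u_t)$. Set $s_1=\hat s$ and, for $t\ge2$,
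$$A_ts_t=A_{t-1}\big(s_{t-1}+\mathsf d_b^x(\pi_t,\pi_{t-1})\big)+a_t\big(\hat s+\mathsf d_b^x(\pi_t,\pi_1)\big).\tag{5}$$
Then compute
$$x_t=\arg\min_{x'}\ \langle s_t,x'\rangle+\psi(x')+9\|x'-z\|^2.\tag{6}$$

- **Step 3 (Inner accelerated update).** With $g_t=\hat g+\mathsf d_b^y((x_t,u_t),(x,\check y))$, compute
$$w_t=\arg\max_{w\in\mathcal W}\ a_t\langle g_t,w\rangle-\frac{\gamma}{2T}\|w-c\|^2-\frac{\beta_{t-1}}2\|w-w_{t-1}\|^2\tag{7}$$
and $\bar w_t=(A_{t-1}\bar w_{t-1}+a_tw_t)/A_t$. This takes one projection onto $\mathcal Y$.

- **Step 4 (New state).** Return $x^+=x_T$, $\ y^+=\frac12(y+\bar w_T)$ and $v^+=(w_T-(1-\tau)y)/\tau\in\mathcal Y$.

**Algorithm 1 (SAVER / SAVER$^+$).** The input is $(x^{\rm in},y^{\rm in})\in\operatorname{dom}\psi\times\mathcal Y$. One agent draws $k^*$ uniformly from $\{0,\dots,K-1\}$ and shares it.

1. *Warm-up.* From the state $(x^{\rm in},y^{\rm in},y^{\rm in})$, run $K_0$ epochs with exact snapshots and the fixed center $z^0=x^{\rm in}$. Call the result $(x^0,y^0,v^0)$.
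2. *Main loop.* For $k=0,\dots,K-1$, compute exact snapshots if $q$ divides $k$. Otherwise set
$$\hat s^k=\hat s^{k-1}+\mathsf d^x_{b'}\big((x^k,c^k),(x^{k-1},c^{k-1})\big),\qquad \hat g^k=\hat g^{k-1}+\mathsf d^y_{b'}\big((x^k,\check y^k),(x^{k-1},\check y^{k-1})\big).$$
Run one epoch at center $z^k$ to obtain $(x^{k+1},y^{k+1},v^{k+1})$, and set $z^{k+1}=z^k+\theta(x^k-z^k)$.
3. *Refinement.* From state number $k^*$, run $K_0$ epochs with exact snapshots and the fixed center $z=z^{k^*}$, ending at $(x,y,v)$. Output $y^{\rm out}=y$ and the point $x^{\rm out}$ given by (6) with $\nabla_xF(x,y)$ in place of $s_t$.

### 3.2 The SAVER$^+$ Algorithm

SAVER$^+$ differs from SAVER in two ways: it uses $r=1$ in (3), and its reference point is $\check y=y$. The two snapshots are thus taken at different points. The outer snapshot stays at the extrapolated point $c$, where the penalty in (7) controls the variance. The inner snapshot is taken at $y$, where concavity of the sample losses controls it.

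SAVER$^+$ can also treat $F_1,\dots,F_m$ as its components. Then $N$ is replaced by $m$, and each component gradient costs $n$ calls.

### 3.3 Theoretical Results of the SAVER and SAVER$^+$ Algorithms

**Assumption 1 (Global objective).** For every $x\in\mathcal X$, the function $F(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$. A finite number $\Delta>0$ is given with
$$[Q(x^{\rm in})-Q^*]+[J(x^{\rm in})-F(x^{\rm in},y^{\rm in})]\le\Delta.$$

**Assumption 2 (Smoothness).** For some $L\ge\mu$ and all $\pi,\pi'\in\mathcal X\times\mathcal Y$,
$$\operatorname{avg}_{ij}\|\nabla f_{ij}(\pi)-\nabla f_{ij}(\pi')\|^2\le L^2\|\pi-\pi'\|^2.$$

The next assumption is used only for SAVER$^+$.

**Assumption 3 (Local concavity).** For every $x\in\mathcal X$, the following functions are concave with $L$-Lipschitz gradient on $\mathbb R^{p_2}$: (a) all $F_i(x,\cdot)$; or (b) all $f_{ij}(x,\cdot)$.

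The setting of [1], with smooth $f_{ij}$ and strongly concave $F_i$, implies Assumptions 1 and 2. It also implies Assumption 3(a) when its Lipschitz condition holds for all $y\in\mathbb R^{p_2}$.

**Theorem 1 (Convergence of SAVER and SAVER$^+$).** *Under Assumptions 1 and 2, Algorithm 1 finds an $\epsilon$-stationary point of (1) with*
$$O\big(\mathcal C\,S+(N+\mathcal C)\log(2\kappa)\big)\ \text{samples}\qquad\text{and}\qquad O\big(D\sqrt\kappa\,(S+\log(2\kappa))\big)\ \text{rounds}.$$
*The hidden constants are absolute, and $\mathcal C$ is as follows.*

- *(i) For SAVER, $\mathcal C=\mathcal C_A$.*
- *(ii) Under Assumption 3(a), SAVER$^+$ applied to $F_1,\dots,F_m$ has $\mathcal C=n\sqrt{m\kappa}$. The better of the two algorithms therefore has $\mathcal C=\mathcal C_B$.*
- *(iii) Under Assumption 3(b), SAVER$^+$ has $\mathcal C=\mathcal C_C$.*

Call an instance *admissible* if it is unconstrained, $h=0$, every $\nabla f_{ij}$ is $L$-Lipschitz, every $F_i(x,\cdot)$ is $\mu$-strongly concave, $y^*(0)=0$, and $J(0)-\inf J\le\Delta$. Such an instance satisfies the assumptions of [1]. With the origin as input, it also satisfies Assumptions 1, 2 and 3(a), and our algorithms are zero-respecting on it.

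**Theorem 2 (Lower bounds).** *There are absolute constants $\kappa_0$ and $C_0$ such that the following holds for all $m,n\ge1$ and $\kappa\ge\kappa_0$. In each case there is an admissible instance with bilinear coupling on which every zero-respecting algorithm pays the stated expected cost to output, at even one agent, a point with $\mathbb E\|\nabla J(x)\|^2\le\epsilon^2$.*

- *(i) If $S\ge C_0\max\{1,N/\mathcal C_B\}$, the cost is $\Omega(\mathcal C_BS)$ samples.*
- *(ii) If $S\ge C_0\max\{1,N/\mathcal C_C\}$, the cost is $\Omega(\mathcal C_CS)$ samples, and every $f_{ij}(x,\cdot)$ is $\mu$-strongly concave.*
- *(iii) If $S\ge C_0$ and two sets of at least $m/4$ agents each are at distance $d\ge1$, the cost is $\Omega(d\sqrt\kappa\,S)$ rounds.*

**Remark 1 (Origin of the algorithm).** The slowly moving center comes from smoothed GDA [11]. Accelerating the inner variable through subproblems follows Catalyst [5, 12] and gradient sliding [13]. Cancelling variance against a Bregman term is the mechanism of Katyusha and Varag [14, 15]. The estimators are of SARAH/SPIDER and STORM type [16–18]. Carrying a recursive estimator across centers, between a warm-up and a refinement, appears in [8]. Exact averaging in $O(D)$ rounds is used in [19, 20].

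The new part is Lemma 2. Its proof keeps the outer gradient error inside the objective as a linear perturbation and pays only for the martingale increments of that error. Together with the two snapshot locations, this lets SAVER$^+$ accelerate with batches of size $O(T)$ under nonlinear coupling.

**Remark 2 (Origin of the lower bounds).** Dual paths with a cancelling primal term are due to [6], and [8, 9] assign their edges to random samples. Gated chains come from [21], and the splitting between distant agents from [20]. Spreading one stage over all samples was used for minimization in [10]. Our tree contains every sequence of edge owners at once, which is what preserves individual smoothness along a long path.

Combining the two theorems gives the exact order of both complexities.

**Corollary 3.** *Let $\kappa\ge\kappa_0$. Let $\mathcal C=\mathcal C_B$ under Assumptions 1, 2 and 3(a), and $\mathcal C=\mathcal C_C$ under Assumptions 1, 2 and 3(b). Suppose $S\ge C_0(1+N/\mathcal C)\log(2\kappa)$. Then, for zero-respecting algorithms:*

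- *The sample complexity is $\Theta(\mathcal C\,L\Delta\epsilon^{-2})$.*
- *The communication complexity is $\Theta(D\sqrt\kappa\,L\Delta\epsilon^{-2})$ on networks where Theorem 2(iii) applies with $d=\Omega(D)$, such as paths, rings and planar grids.*

*One run of Algorithm 1 attains both. The same orders hold if every $f_{ij}$ must be $L$-smooth and every $F_i$ must be $\mu$-strongly concave in $y$.*

**Remark 3.** For $\kappa<\kappa_0$, all three factors have order $\sqrt N$, which matches the lower bound for minimization [10]. Under Assumptions 1 and 2 alone, the leading term of Theorem 1(i) matches the bound $\Omega(N+\mathcal C_AS)$ of [9, Theorem 1] for arbitrary randomized algorithms. The hard instances of [9] have concave components, but their smoothness constants have order $\sqrt NL$, so they do not contradict Theorem 1(iii).

## 4 Conclusion

We determined the leading terms of the sample and communication complexities of decentralized constrained NCX-SCV learning, and showed that both can be attained together. The sample complexity depends on whether concavity holds for the global objective, for each agent, or for each sample.

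Some questions remain. Our lower bounds use very high dimension and cover zero-respecting algorithms only. We have not shown that the $\epsilon$-independent terms in Theorem 1 are necessary. Exact summation needs a fixed network with one marked agent, so time-varying graphs are not covered. The results are theoretical, and we report no experiments.

## References

[1] Z. Liu, X. Zhang, S. Lu, J. Liu. PRECISION: Decentralized constrained min-max learning with low communication and sample complexities. arXiv:2303.02532, 2023.

[2] L. Chen, H. Ye, L. Luo. An efficient stochastic algorithm for decentralized nonconvex-strongly-concave minimax optimization. AISTATS, 2024.

[3] G. Mancino-Ball, M. Khan, Y. Xu. Variance-reduced accelerated methods for decentralized stochastic double-regularized nonconvex strongly-concave minimax problems. arXiv:2307.07113.

[4] Y. Xu. Decentralized gradient descent maximization method for composite nonconvex strongly-concave minimax problems. arXiv:2304.02441.

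[5] S. Zhang, J. Yang, C. Guzmán, N. Kiyavash, N. He. The complexity of nonconvex-strongly-concave minimax optimization. UAI, 2021.

[6] H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. NeurIPS, 2021.

[7] L. Luo, H. Ye, Z. Huang, T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. NeurIPS, 2020.

[8] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.

[9] Y. Peng, Z. Tang, W. Jia. On the complexity of finite-sum nonconvex-strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026.

[10] Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

[11] J. Zhang, P. Xiao, R. Sun, Z.-Q. Luo. A single-loop smoothed gradient descent-ascent algorithm for nonconvex-concave min-max problems. NeurIPS, 2020.

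[12] G. Lan, Y. Li. A novel catalyst scheme for stochastic minimax optimization. Preprint, 2023.

[13] G. Lan, Y. Ouyang. Accelerated gradient sliding for structured convex optimization. Comput. Optim. Appl., 2022.

[14] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[15] G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. NeurIPS, 2019.

[16] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[17] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[18] A. Cutkosky, F. Orabona. Momentum-based variance reduction in non-convex SGD. NeurIPS, 2019.

[19] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

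[20] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[21] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Math. Program., 2020.

[22] F. Chung, V. Faber, T. Manteuffel. An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM J. Discrete Math., 1994.

[23] Y. Nesterov. Introductory Lectures on Convex Optimization. Kluwer, 2004.

## Appendix A. Important Lemmas for Proving the Main Theorems

Appendices A–C use $L=1$ and $\mu=1/\kappa$. By Jensen's inequality, $\nabla F$ is $1$-Lipschitz on $\mathcal X\times\mathcal Y$. Hence
$$\Psi_z(x,y)=F(x,y)+\psi(x)+9\|x-z\|^2$$
is $17$-strongly convex in $x$ and $\mu$-strongly concave in $y\in\mathcal Y$. It has a unique saddle point $(x_z,y_z)$, and $y_z=y^*(x_z)$. The saddle value $P(z)=\min_x\{Q(x)+9\|x-z\|^2\}$ satisfies $Q^*\le P(z)\le Q(z)$ and
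$$P(z')\le P(z)+9\big(\|x_z-z'\|^2-\|x_z-z\|^2\big).\tag{8}$$

Define a gap and a potential by
$$G_z(x,y)=\max_{x'}\big\{P(z)-\Psi_z(x',y)+4\|x'-x\|^2\big\},\qquad E_z(x,y,v)=G_z(x,y)+\frac\mu{16}\|v-y_z\|^2.\tag{9}$$
Also let
$$B_x(y,u)=F(x,u)+\langle\nabla_yF(x,u),y-u\rangle-F(x,y)\ \ge\ \tfrac\mu2\|y-u\|^2.$$

A convex function $\varphi$ on $\mathbb R^{p_2}$ with $1$-Lipschitz gradient satisfies $\|\nabla\varphi(y)-\nabla\varphi(u)\|^2\le2(\varphi(y)-\varphi(u)-\langle\nabla\varphi(u),y-u\rangle)$ [23, Theorem 2.1.5]. Under Assumption 3(b), applying this to $-f_{ij}(x',\cdot)$ and using Assumption 2 gives
$$\operatorname{avg}_{ij}\|\nabla_yf_{ij}(x',u)-\nabla_yf_{ij}(x,y)\|^2\le2\|x'-x\|^2+4B_{x'}(y,u).\tag{10}$$
Assumption 3(b) is in force whenever $r=1$.

**Lemma 1 (Properties of the potential).** *For all states and centers:*

- *(a) $G_z(x,y)\ge4\|x-x_z\|^2+B_{x_z}(y,y_z)$.*
- *(b) $\sqrt{E_{z'}(x,y,v)}\le\sqrt{E_z(x,y,v)}+\frac92\|z'-z\|$.*
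- *(c) $E_{x^{\rm in}}(x^{\rm in},y^{\rm in},y^{\rm in})\le3\kappa\Delta$.*

**Lemma 2 (Contraction of one epoch).** *Let $\xi=\hat s-\nabla_xF(x,c)$, $\zeta=\hat g-\nabla_yF(x,\check y)$ and $\sigma^2=\|\xi\|^2+\kappa\|\zeta\|^2$. Conditionally on the input of the epoch,*
$$\mathbb E\,E_z(x^+,y^+,v^+)\le(1-\tau/4)E_z(x,y,v)+2\sigma^2.$$

In the main loop, write $E_k=E_{z^k}(x^k,y^k,v^k)$ and $E_k^+=E_{z^k}(x^{k+1},y^{k+1},v^{k+1})$. Let $\sigma_k^2$ be the value of $\sigma^2$ in epoch $k$.

**Lemma 3 (Error of the snapshots).** $\ \sum_{k<K}\mathbb E\sigma_k^2\le\frac\tau{32}\sum_{k<K}\mathbb EE_k$.

## Appendix B. Proof of Lemmas

### B.1 Proof of Lemma 1

(a) Take $x'=x_z$ in (9) and use $\langle\nabla_yF(x_z,y_z),y-y_z\rangle\le0$.

(b) Put $G=G_z(x,y)$ and $\delta=\|z'-z\|$. Let $\phi_z$ be the function maximized in (9), with maximizer $\tilde x$. It is $9$-strongly concave, so $\phi_z(x')\le G-\frac92\|x'-\tilde x\|^2$. Since $\phi_z(x_z)\ge0$, we have $\|\tilde x-x_z\|\le\sqrt{2G}/3$. By (8),
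$$\phi_{z'}(x')\le\phi_z(x')+18\langle x'-x_z,z'-z\rangle\le G+6\sqrt{2G}\,\delta+18\delta\|x'-\tilde x\|-\tfrac92\|x'-\tilde x\|^2.$$
Maximizing over $x'$ gives $\sqrt{G_{z'}(x,y)}\le\sqrt G+\sqrt{18}\,\delta$.

Apply this bound at $(x_z,y_z)$, where $G_z=0$. With (a), it gives $\frac\mu2\|y_z-y_{z'}\|^2\le18\delta^2$. The triangle inequality in $\mathbb R^2$ now proves (b), because $18+\frac94=(\frac92)^2$.

(c) Write $(x,y)=(x^{\rm in},y^{\rm in})$ and $\delta_0=J(x)-F(x,y)$. Strong concavity gives $\frac\mu2\|y-y^*(x)\|^2\le\delta_0$. Hence, for $y'\in\mathcal Y$,
$$F(x,y')-F(x,y)\le\delta_0-\tfrac\mu2\|y'-y^*(x)\|^2\le2\delta_0-\tfrac\mu4\|y'-y\|^2.$$
Replacing $x$ by $x'\in\mathcal X$ on the left changes it by at most $\|x'-x\|\|y'-y\|$. Maximizing over $y'$ yields $J(x')-F(x',y)\le2\delta_0+\kappa\|x'-x\|^2$.

The function $\varphi(x')=F(x',y)+\psi(x')+\frac12\|x'-x\|^2$ is convex and $\varphi(x)=Q(x)-\delta_0$. The last bound gives $\varphi(x')-\varphi(x)\ge-\Delta-\kappa\|x'-x\|^2$. Using it at $x+(x'-x)/\kappa$, we get from convexity
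$$\varphi(x')-\varphi(x)\ge\kappa\big[\varphi(x+(x'-x)/\kappa)-\varphi(x)\big]\ge-\kappa\Delta-\|x'-x\|^2.$$
Therefore $G_x(x,y)=\max_{x'}\{P(x)-\varphi(x')-\frac92\|x'-x\|^2\}\le\delta_0+\kappa\Delta\le2\kappa\Delta$. By (a), $E_x(x,y,y)\le\frac98G_x(x,y)\le3\kappa\Delta$. ∎

### B.2 Proof of Lemma 2

Write $\Psi=\Psi_z$, $P=P(z)$ and $G=G_z(x,y)$. We use
$$A_0=0,\quad A_T=1,\quad a_t\le\frac2T,\quad \frac{a_t^2}{A_t}\le\frac4{T^2}\le\frac\gamma4,\quad A_t\le Ta_t,\quad A_t\le3A_{t-1}\ \ (t\ge2).$$
Let $e_t=s_t-\nabla_xF(\pi_t)$. Since $\pi_1=(x,c)$, equation (5) and the definition of $g_t$ give
$$A_te_t=A_{t-1}e_{t-1}+a_t\xi+\nu_t,\qquad g_t=\nabla_yF(x_t,u_t)+\zeta+\delta_t.\tag{11}$$
Here $\nu_1=0$, terms multiplied by $A_0$ are absent, and each of $\nu_t,\delta_t$ has mean zero given everything sampled before it. With sums over $1\le t\le T$, define
$$X=\sum a_t\mathbb E\|x_t-x\|^2,\qquad W=\sum\mathbb E\|w_t-c\|^2,\qquad U=\frac{\gamma W}T,\qquad Z=\sum a_t\mathbb EB_{x_t}(y,u_t),$$
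$$V_x=\sum\frac{\mathbb E\|\nu_t\|^2}{A_t},\qquad V_y=\sum\frac{a_t^2}\gamma\mathbb E\|\delta_t\|^2.$$

**Step 1: the variances.** We show that
$$\tfrac3{16}V_x+V_y\le X+\tfrac14U+\tfrac12Z.\tag{12}$$
We have $\bar w_t=\sum_{s\le t}\frac{2s}{t(t+1)}w_s$ and $\sum_{t\ge s}\frac{2s}{t(t+1)}\le2$. Convexity therefore gives $\sum\mathbb E\|\bar w_t-c\|^2\le2W$, and then $\sum\mathbb E\|u_t-c\|^2\le3W$.

The two sampled differences in (5) are independent, so (4) and Assumption 2 give
$$bV_x\le\sum_{t\ge2}\mathbb E\Big[A_{t-1}\|\pi_t-\pi_{t-1}\|^2+\frac{a_t^2}{A_t}\|\pi_t-\pi_1\|^2\Big].$$
The $x$-blocks contribute at most
$$2\sum_{t<T}(A_t+A_{t+1})\mathbb E\|x_t-x\|^2+\sum_{t<T}a_{t+1}\mathbb E\|x_t-x\|^2\le8TX+2X\le10TX.$$
For the $y$-blocks, note that
$$u_t-u_{t-1}=\frac{a_t}{A_t}(w_{t-1}-\bar w_{t-1})+\frac{a_{t-1}}{A_{t-1}}(w_{t-1}-w_{t-2}).$$
They contribute at most $\frac\gamma2(6W+4W)+\frac\gamma4\cdot3W\le6TU$. Since $b\ge8T$, we obtain $V_x\le(10X+6U)/8$.

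Next, $a_t/\gamma\le T/8$, so $V_y\le\frac T8\sum a_t\mathbb E\|\delta_t\|^2$.

- If $r=1$, then (4) and (10) give $V_y\le(2X+4Z)/64$.
- If $r=2$, then (4) and Assumption 2 give $V_y\le\frac\gamma{64}(X+6W/T)\le(X+6U)/64$.

In both cases (12) follows. The coefficient of $U$ is at most $\frac{18}{128}+\frac{12}{128}<\frac14$.

**Step 2: the outer updates.** Put $\rho_t=\nabla_xF(x_t,\bar w_t)-\nabla_xF(\pi_t)$ and
$$H_t=\Psi(x_t,\bar w_t)+\langle e_t,x_t-x\rangle-\tfrac12\|\rho_t\|^2.$$
Optimality in (6) and smoothness of $F$ give, for every $x'$,
$$\Psi(x',\bar w_t)\ge\Psi(x_t,\bar w_t)+\langle\rho_t-e_t,x'-x_t\rangle+\tfrac{17}2\|x'-x_t\|^2.$$
By Young's inequality,
$$\Psi(x',\bar w_t)+\langle e_t,x'-x\rangle\ge H_t+8\|x'-x_t\|^2.\tag{13}$$

Let $\ell_t(w)=\Psi(x_t,u_t)+\langle\nabla_yF(x_t,u_t),w-u_t\rangle$. This affine function dominates $\Psi(x_t,\cdot)$ on $\mathcal Y$. Smoothness gives
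$$A_t\Psi(x_t,\bar w_t)\ge A_{t-1}\Psi(x_t,\bar w_{t-1})+a_t\ell_t(w_t)-\tfrac{A_t}2\|\bar w_t-u_t\|^2.$$
Moreover, $\|\rho_t\|^2\le\|x_t-x_{t-1}\|^2+\|\bar w_t-u_t\|^2$ and $A_t\|\bar w_t-u_t\|^2\le\frac\gamma4\|w_t-w_{t-1}\|^2$. Combine these bounds with (11), and with (13) at time $t-1$ and $x'=x_t$:
$$\begin{aligned}A_tH_t\ge{}&A_{t-1}H_{t-1}+\big(8A_{t-1}-\tfrac12A_t\big)\|x_t-x_{t-1}\|^2+\langle a_t\xi+\nu_t,x_t-x\rangle\\&+a_t\ell_t(w_t)-\tfrac\gamma4\|w_t-w_{t-1}\|^2.\end{aligned}$$
Since $x_{t-1}$ is determined before $\nu_t$ is drawn,
$$\mathbb E\langle\nu_t,x_t-x\rangle=\mathbb E\langle\nu_t,x_t-x_{t-1}\rangle\ge-\frac{\mathbb E\|\nu_t\|^2}{8A_t}-2A_t\mathbb E\|x_t-x_{t-1}\|^2.$$
For $t\ge2$, the resulting coefficient of $\mathbb E\|x_t-x_{t-1}\|^2$ is $8A_{t-1}-\frac52A_t\ge0$. For $t=1$ we have $\nu_1=0$ and lose $\frac{a_1}2\|x_1-x\|^2\le X/2$. The terms with $\xi$ lose at most $(\|\xi\|^2+X)/2$ in total. Summing over $t$,
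$$\mathbb EH_T\ge I-X-\tfrac12\|\xi\|^2-\tfrac18V_x,\qquad I:=\sum\mathbb E\big[a_t\ell_t(w_t)-\tfrac\gamma4\|w_t-w_{t-1}\|^2\big].\tag{14}$$

**Step 3: the inner updates.** Let $w^*=(1-\tau)y+\tau y_z\in\mathcal W$. The objective in (7) is $\beta_t$-strongly concave, so
$$\begin{aligned}a_t\langle g_t,w_t-w^*\rangle\ge{}&\tfrac\gamma{2T}\big(\|w_t-c\|^2-\|w^*-c\|^2\big)+\tfrac{\beta_{t-1}}2\|w_t-w_{t-1}\|^2\\&+\tfrac{\beta_t}2\|w^*-w_t\|^2-\tfrac{\beta_{t-1}}2\|w^*-w_{t-1}\|^2.\end{aligned}$$
By (11), $\ell_t(w_t)-\ell_t(w^*)=\langle g_t-\delta_t-\zeta,w_t-w^*\rangle$. The two errors satisfy
$$a_t\mathbb E\langle\delta_t,w_t-w^*\rangle=a_t\mathbb E\langle\delta_t,w_t-w_{t-1}\rangle\le\tfrac{a_t^2}\gamma\mathbb E\|\delta_t\|^2+\tfrac\gamma4\mathbb E\|w_t-w_{t-1}\|^2$$
and, after splitting $w_t-w^*$ at $c$,
$$\sum a_t\mathbb E\langle\zeta,w_t-w^*\rangle\le\tfrac14U+\tfrac{\tau\gamma}2\|w^*-c\|^2+\Big(\frac2\gamma+\frac1{2\tau\gamma}\Big)\|\zeta\|^2.$$
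The last coefficient is at most $4\kappa$, because $\gamma\ge\mu$ and $1/(2\tau\gamma)=4\tau\kappa$.

We also have $\ell_t(y_z)\ge\Psi(x_t,y_z)\ge P$, and by (9),
$$\ell_t(y)=\Psi(x_t,y)+B_{x_t}(y,u_t)\ge P-G+4\|x_t-x\|^2+B_{x_t}(y,u_t).$$
Since $\tau<1/2$, this gives $\sum a_t\mathbb E\ell_t(w^*)\ge P-(1-\tau)G+2X+Z/2$. Now sum over $t$, using $\gamma=\beta_0\le\beta_t\le\beta_T=2\gamma$:
$$\begin{aligned}I\ge{}&P-(1-\tau)G+2X+\tfrac14U+\tfrac12Z-V_y-4\kappa\|\zeta\|^2\\&-(1+\tfrac\tau2)\gamma\|w^*-c\|^2+\gamma\,\mathbb E\|w^*-w_T\|^2.\end{aligned}\tag{15}$$

**Step 4: the new state.** Concavity, (13) and (9) give, for every $x'$,
$$2\Psi(x',y^+)\ge H_T+8\|x'-x^+\|^2+P-G-\langle e_T,x'-x\rangle+4\|x'-x\|^2.$$
The last two terms sum to at least $-\|e_T\|^2/16$. Hence
$$2G_z(x^+,y^+)\le P-H_T+G+\|e_T\|^2/16.$$
By (11), $e_T=\xi+\sum\nu_t$, so $\mathbb E\|e_T\|^2\le\|\xi\|^2+V_x$. Also $\gamma\|w^*-w_T\|^2=\frac\mu8\|v^+-y_z\|^2$. Substituting (14), (15) and (12) yields
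$$2\,\mathbb EE_z(x^+,y^+,v^+)\le(2-\tau)G+(1+\tfrac\tau2)\gamma\|w^*-c\|^2+4\sigma^2.$$
Finally, Lemma 1(a) gives
$$\gamma\|w^*-c\|^2=\tfrac\mu8\|\tilde v-y_z\|^2\le(1-\tau)\tfrac\mu8\|v-y_z\|^2+\tfrac\tau4G.$$
The right side of the previous inequality is therefore at most $(2-\frac\tau2)G+(1-\frac\tau2)\frac\mu8\|v-y_z\|^2+4\sigma^2$. Dividing by two proves the lemma. ∎

### B.3 Proof of Lemma 3

If $q=1$, all snapshots are exact. Otherwise $\gamma=\mu$, $\tau=1/\sqrt8$ and $b'=3200q\kappa^r$.

Consider any state and center, with potential $E$. The point $c$ is a convex combination of $y$ and $v$ with weight $\tau(1-\tau)\le1/4$ on $v$. Lemma 1(a) thus gives $\|x-x_z\|^2+\|c-y_z\|^2\le4\kappa E$. By Assumption 2, and by (10) and Lemma 1(a) when $r=1$,
$$\operatorname{avg}_{ij}\Big[\|\nabla_xf_{ij}(x,c)-\nabla_xf_{ij}(x_z,y_z)\|^2+\kappa\|\nabla_yf_{ij}(x,\check y)-\nabla_yf_{ij}(x_z,y_z)\|^2\Big]\le8\kappa^rE.$$

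Apply this to states $k$ and $k+1$, both with center $z^k$. If $q$ does not divide $k+1$, the snapshot errors receive increments of conditional mean zero. By (4) and Lemma 2,
$$\mathbb E\sigma_{k+1}^2\le\mathbb E\sigma_k^2+\frac{16\kappa^r}{b'}\mathbb E(E_k+E_k^+)\le\mathbb E\sigma_k^2+\frac1{100q}\mathbb E(E_k+\sigma_k^2).$$
The error is reset to zero every $q$ epochs, so each increment is counted at most $q$ times. Thus $\sum_{k<K}\mathbb E\sigma_k^2\le\frac1{100}\sum_{k<K}\mathbb E(E_k+\sigma_k^2)$. The lemma follows from $1/99<\tau/32$. ∎

## Appendix C. Proof of Theorem 1

**Warm-up.** By Lemma 2, $K_0$ epochs with exact snapshots and a fixed center divide the expected potential by at least $3\kappa^3$. Lemma 1(c) then gives $\mathbb EE_0\le\Delta$.

**Main loop.** Write $R_k=\|z^k-x_{z^k}\|$. Inequality (8) and Lemma 1(a) give
$$P(z^{k+1})-P(z^k)\le-9\theta R_k^2+\tfrac94\theta E_k-9\theta(1-\theta)\|x^k-z^k\|^2.$$
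Lemma 1(b) gives
$$E_{k+1}\le\big(1+\tfrac\tau{16}\big)E_k^++\big(1+\tfrac{16}\tau\big)\tfrac{81}4\theta^2\|x^k-z^k\|^2.$$
For $\theta=\tau/40$, we have $(1+\frac{16}\tau)\frac{81}4\theta<8.4<9(1-\theta)$ and $\frac94\theta\le\frac\tau{16}\le9\theta$. Lemmas 2 and 3 give
$$\big(1+\tfrac\tau{16}\big)\sum_{k<K}\mathbb EE_k^+\le\big(1+\tfrac\tau{16}\big)\big(1-\tfrac{3\tau}{16}\big)\sum_{k<K}\mathbb EE_k\le\big(1-\tfrac\tau8\big)\sum_{k<K}\mathbb EE_k.$$
Add the two recursions and sum over $k$. Since $P\ge Q^*$ and $E_K\ge0$,
$$\frac\tau{16}\sum_{k<K}\mathbb E(E_k+R_k^2)\le P(z^0)-Q^*+\mathbb EE_0\le2\Delta.\tag{16}$$

**Refinement.** Let $(x,y,v)$ be the final state and $E$ its potential at $z=z^{k^*}$. Then $\mathbb EE\le\mathbb EE_{k^*}/(3\kappa^3)$. Put $\varrho^2=\|x-x_z\|^2+\|y-y_z\|^2\le2\kappa E$.

The point $x_z$ solves (6) with $\nabla_xF(x_z,y_z)$ in place of $s_t$. Proximal maps are nonexpansive, so $\|x^{\rm out}-x_z\|\le\varrho/18$. Adding the optimality conditions of $y^*$ at two points shows that $y^*$ is $\kappa$-Lipschitz. Hence $\|y-y^*(x^{\rm out})\|\le2\kappa\varrho$.

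Since $18(z-x^{\rm out})-\nabla_xF(x,y)\in\partial\psi(x^{\rm out})$, the distance in (2) is at most
$$18\|z-x^{\rm out}\|+\|x^{\rm out}-x\|+\|y^*(x^{\rm out})-y\|\le18R_{k^*}+5\kappa\varrho.$$
Thus $\mathfrak M(x^{\rm out},y^{\rm out})\le648R_{k^*}^2+108\kappa^3E$. By (16),
$$\mathbb E\,\mathfrak M(x^{\rm out},y^{\rm out})\le648\,\mathbb E(R_{k^*}^2+E_{k^*})\le\frac{648\cdot32\,\Delta}{\tau K}\le\epsilon^2.$$

**Samples.** Let $\Lambda=\sqrt{N\gamma^{-r}}$, so that $\gamma^{-r}\le\Lambda\le N$. Each of $Tb$, $b'$ and $N/q$ is $O(\Lambda)$. The main loop therefore costs $O(N+\Lambda S/\tau)$. Moreover,
$$\Lambda/\tau=\sqrt{8N\kappa\gamma^{1-r}},$$
which equals $\sqrt8\,\mathcal C_A$ for $r=2$ and $\sqrt8\,\mathcal C_C$ for $r=1$.

The other two phases cost $O(N\tau^{-1}\log(2\kappa))$. Either $\tau=1/\sqrt8$ or $\Lambda=N$, so this is $O((N+\mathcal C)\log(2\kappa))$. This proves the sample bounds in (i) and (iii).

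For (ii), the functions $F_1,\dots,F_m$ satisfy Assumption 2 by Jensen's inequality. Apply (iii) to them and multiply the cost by $n$.

**Communication.** An epoch uses $O(T)$ network sums, and $T/\tau=O(\sqrt\kappa)$. By Lemma 4, the number of rounds is $O(DT(K+K_0))=O(D\sqrt\kappa(S+\log(2\kappa)))$. ∎

## Appendix D. Proof of Theorem 2

The symbols introduced here are local to this appendix and Lemma 5. The components below have $L_0$-Lipschitz gradients for an absolute constant $L_0\ge1$. After rescaling we may assume $L=L_0$. We take $\kappa_0=8L_0$, so that $\mu\le1/8$.

### D.1 The dual tree

Set
$$\omega=\min\big\{(\mu\sqrt N)^{-1},\ (\mu\sqrt N)^{-1/2},\ (\mu m)^{-1/2}\big\},\qquad\rho=\min\{1,\omega\},\qquad\ell=\max\{1,\lfloor\omega\rfloor\}.$$
Then $\rho=1$ or $\ell=1$. Checking these two cases gives
$$\rho\ell\ge\frac\omega2\ge\frac{\mathcal C_B}{2L_0N},\qquad\mu\ell^2\max\{1,\ \rho\sqrt N,\ \rho^2m\}\le1.\tag{17}$$

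Regard the pairs $(i,j)$ as letters. A dual block is $Y=(Y_0,\dots,Y_\ell)$, where $Y_t$ has one coordinate for each word of length $t$. In particular, $Y_0$ is a scalar.

Let $R_{ij}$ be the linear map that appends the letter $(i,j)$ to each word. These maps are isometries with orthogonal ranges (the creation operators of a full Fock space). Hence $R_i=n^{-1/2}\sum_jR_{ij}$ and $R=N^{-1/2}\sum_{ij}R_{ij}$ are isometries too. Let $\Pi_i$ project onto the words whose last letter belongs to agent $i$. Define
$$\Lambda_{ij}(Y)=\frac{\mu\ell^2}2\sum_{t=1}^\ell\Big[\|Y_{t-1}\|^2-2\rho\sqrt N\langle R_{ij}Y_{t-1},Y_t\rangle+\rho^2m\|\Pi_iY_t\|^2\Big].$$
By (17), its block tridiagonal Hessian has norm at most $4$. Its averages are
$$\frac1n\sum_j\Lambda_{ij}=\frac{\mu\ell^2}2\sum_t\|R_iY_{t-1}-\rho\sqrt m\,\Pi_iY_t\|^2,\qquad\operatorname{avg}_{ij}\Lambda_{ij}=\frac{\mu\ell^2}2\sum_t\|RY_{t-1}-\rho Y_t\|^2.\tag{18}$$

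Define the symmetric matrix $H$ by $\langle Y,HY\rangle=\|Y\|^2+\ell^2\sum_t\|RY_{t-1}-\rho Y_t\|^2$. Let $\mathbf e=N^{-\ell/2}\mathbf 1$ be the constant unit vector on level $\ell$. By Lemma 5, the corner blocks of $\ell H^{-1}$ have the form
$$(\ell H^{-1})_{00}=\alpha,\qquad(\ell H^{-1})_{\ell0}=\chi\mathbf e,\qquad(\ell H^{-1})_{\ell\ell}=\Gamma,$$
where
$$\Gamma\mathbf e=\beta\mathbf e,\qquad\alpha,\beta\in[0,2],\qquad\rho/6\le\chi\le2,\qquad\|\Gamma-\beta I\|\le2\rho.\tag{19}$$

### D.2 The instance

Let $\varphi(t)=3t^2-2t^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. For a scalar $U$ and a vector $V$ indexed by the words of length $\ell$, put
$$\phi(U)=\frac1{1+\exp(-U)},\qquad U_-=\max\{-U,0\},\qquad\Xi(V)=\varphi\big(2-4\|(\mathbf e-V)_+\|^2\big).$$
The gate $\Xi$ is nondecreasing in each coordinate, and $\|\nabla\Xi\|\le9$. Its gradient is Lipschitz with an absolute constant. It equals $1$ if $\|(\mathbf e-V)_+\|\le1/2$. Both $\Xi$ and $\nabla\Xi$ vanish if at least half of the coordinates of $V$ are zero.

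The instance has $K$ stages, with $x=(U_k,V_k)_{k=1}^K$ and $y=(Y^k)_{k=1}^K$. Let $\eta=1/24$ and $\vartheta=\eta\chi\ge\rho/144$, and set $\Xi(V_0)=1$. Define
$$\begin{aligned}f_{ij}(x,y)=\sum_{k=1}^K\Big[&\frac{\vartheta-\alpha}2U_k^2+\frac{\vartheta-\eta^2\beta}2\|V_k\|^2+\frac\vartheta{40}\big((U_k)_-^2-\Xi(V_{k-1})\phi(U_k)\big)\\&+\sqrt{\mu\ell}\,\big(U_kY_0^k-\eta\langle V_k,Y_\ell^k\rangle\big)-\frac\mu2\|Y^k\|^2-\Lambda_{ij}(Y^k)\Big].\end{aligned}\tag{20}$$
Each term has a gradient with an absolute Lipschitz constant, and each block of variables occurs in a bounded number of terms. This gives $L_0$, which we choose large enough to allow doubling $\Lambda_{ij}$. By (18), every $F_i(x,\cdot)$ is $\mu$-strongly concave. Clearly $y^*(0)=0$.

In the average $F$, maximizing the second line of (20) over $Y^k$ gives
$$\tfrac\alpha2U_k^2-\vartheta U_k\langle\mathbf e,V_k\rangle+\tfrac{\eta^2}2\langle V_k,\Gamma V_k\rangle.$$
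Let $A=I+\frac\eta\chi(\Gamma-\beta I)$. By (19), $A\mathbf e=\mathbf e$ and $A\succeq I/2$. Therefore
$$J(x)=\vartheta\sum_{k=1}^K\Big[\tfrac12\big\langle V_k-U_k\mathbf e,\ A(V_k-U_k\mathbf e)\big\rangle+\tfrac1{40}\big((U_k)_-^2-\Xi(V_{k-1})\phi(U_k)\big)\Big].$$
In particular, $J(0)-\inf J\le\vartheta K$.

We claim that
$$\|\nabla J(x)\|<\vartheta/360\quad\Longrightarrow\quad\Xi(V_K)=1.\tag{21}$$
Suppose the gradient is this small and, by induction, $\Xi(V_{k-1})=1$. Differentiate along the direction $(1,\mathbf e)$ in the block $(U_k,V_k)$, which has norm $\sqrt2$. The quadratic form is constant in this direction, and $\Xi(V_k)$ is nondecreasing. The derivative is thus at most $-\frac\vartheta{40}(2(U_k)_-+\phi'(U_k))$.

If $U_k\le1$, this is at most $-\vartheta/240$, because $\phi'\ge1/6$ on $[-1,1]$. That contradicts the gradient bound, so $U_k>1$. The gradient with respect to $V_k$ now gives
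$$\|(\mathbf e-V_k)_+\|\le\|V_k-U_k\mathbf e\|\le2\big(\tfrac1{360}+\tfrac9{40}\big)<\tfrac12.$$
Hence $\Xi(V_k)=1$, which proves (21).

Finally, replace $f_{ij}$ by $s^2f_{ij}(\cdot/s)$, where
$$s=720\epsilon/\vartheta,\qquad K=\lfloor\vartheta\Delta/(720\epsilon)^2\rfloor.$$
Smoothness and strong concavity are unchanged. The initial gap is at most $\Delta$, and the threshold in (21) becomes $2\epsilon$. For large enough $C_0$, the hypothesis on $S$ gives $K\ge1$ and $K=\Omega(\rho S)$.

### D.3 Counting samples

List all IFO calls in an order consistent with time. A coordinate is *exposed* once it has been nonzero in some answer. Stage $k$ is *complete* once more than half of the coordinates of $V_k$ are exposed. Stage $0$ is complete from the start. By (21) and Markov's inequality, a successful algorithm completes stage $K$ with probability at least $3/4$.

While a stage is incomplete, its gate and the gradient of its gate vanish at every query. So no coordinate of $(U_k,V_k,Y^k)$ is exposed before stage $k-1$ is complete. From then until stage $k$ is complete, (20) shows that a call to sample $a=(i,j)$ can newly expose, within stage $k$, only the following:

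- the coordinates $U_k$ and $Y_0^k$;
- the word $\mathsf wa$ of $Y^k$ if the word $\mathsf w$ is exposed, or conversely;
- a word of $V_k$ if the same word of $Y^k$ is exposed, or conversely.

By induction, every exposed word is a subsequence of the list of samples called since stage $k-1$ was completed. After $t$ such calls, at most $\binom t\ell\le(3t/\ell)^\ell$ words of length $\ell$ are exposed. Completing the stage needs more than $N^\ell/2$ of them, and so takes $t\ge N\ell/6$ calls.

By (17), the expected number of calls is at least
$$\tfrac34\cdot KN\ell/6=\Omega(N\rho\ell S)=\Omega(\mathcal C_BS).$$
This proves (i).

For (ii), use the instance built for $N$ agents with one sample each, and distribute its components among the $m$ agents. Every component is then $\mu$-strongly concave in $y$, and $\mathcal C_B$ becomes $\sqrt{N\kappa}$. The count above does not depend on where the components are stored.

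### D.4 Counting rounds

Let $\mathcal N_1,\mathcal N_2$ be the two sets in (iii). Start from the instance built for two agents with one sample each. It has $\rho=1$ and $\ell=\lfloor(2\mu)^{-1/2}\rfloor\ge2$, and its two forms $\Lambda_1,\Lambda_2$ are convex.

Give every sample of an agent in $\mathcal N_a$ the function (20) with $\frac m{2|\mathcal N_a|}\Lambda_a$ in place of $\Lambda_{ij}$. For all other agents, omit this term. The multiplier is at most $2$ and the average $F$ is unchanged. After the same rescaling, the instance is admissible.

Consider the period in which stage $k-1$ is complete and stage $k$ is not. For a word $\mathsf w$ ending in $a$, let $\mathcal T(\mathsf w)$ be the set of coordinates of $Y^k$ and $V_k$ whose words begin with $\mathsf w$. The only active term joining $\mathcal T(\mathsf w)$ to other coordinates is the edge of $\Lambda_a$ between $\mathsf w$ and its parent. Knowledge of coordinates in $\mathcal T(\mathsf w)$ therefore originates only in $\mathcal N_a$ and travels at most one hop per round.

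For $a'\ne a$, the first exposure in $\mathcal T(\mathsf wa')$ requires an agent in $\mathcal N_{a'}$ that knows the coordinate $\mathsf w$ of $Y^k$. It thus occurs at least $d$ rounds after the first exposure in $\mathcal T(\mathsf w)$.

At least half of all binary words of length $\ell$ change letter at least $(\ell-1)/2$ times. Completing a stage exposes one of them, and so takes at least $d(\ell-1)/2\ge d\ell/4$ rounds. The expected number of rounds is at least $\frac34Kd\ell/4=\Omega(d\sqrt\kappa S)$. ∎

## Appendix E. Supporting Lemmas

**Lemma 4 (Exact network sums).** *After $D$ preliminary rounds, all agents can learn the sum of their local vectors with at most $2D$ multiplications by $\mathbf M$ and local linear operations.*

*Proof.* Let layer $s$ consist of the agents at distance $s$ from agent $1$. For $i$ in layer $s\ge1$, let $\pi_i>0$ be the sum of $\mathbf M_{ii'}$ over all $i'$ in layer $s-1$. In each multiplication below, the agents not mentioned input zero.

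For $s=D,\dots,1$, each agent $i$ in layer $s$ inputs its current vector divided by $\pi_i$. Each agent in layer $s-1$ adds the result to its own vector. By symmetry of $\mathbf M$, the total added equals the total held by layer $s$. At the end, agent $1$ holds the sum.

For $s=1,\dots,D$, the agents in layer $s-1$ input this sum, and each agent $i$ in layer $s$ divides the result by $\pi_i$. Running this outward pass once beforehand with the scalar $1$ reveals the layers and the numbers $\pi_i$. ∎

**Lemma 5 (Corner blocks of $H^{-1}$).** *If $0<\rho\le1$, and $\ell=1$ or $\rho=1$, then (19) holds.*

*Proof.* Let $\mathbf e_t=N^{-t/2}\mathbf 1$ on level $t$. Since $R\mathbf e_{t-1}=\mathbf e_t$ and $R^\top\mathbf e_t=\mathbf e_{t-1}$, the vectors of the form $(\upsilon_t\mathbf e_t)_{t=0}^\ell$ form an invariant subspace of $H$. This gives the stated form of the blocks and $\Gamma\mathbf e=\beta\mathbf e$.

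If $\ell=1$, direct inversion gives
$$(\alpha,\chi,\beta)=\frac{(1+\rho^2,\ \rho,\ 2)}{2+\rho^2},$$
and $\Gamma=(1+\rho^2)^{-1}I$ on $\mathbf e^\perp$. So (19) holds.

Now let $\rho=1$. Since $R$ is an isometry, $\big|\|Y_t\|-\|Y_{t-1}\|\big|\le\|RY_{t-1}-Y_t\|$. Comparing any level $s$ with a level of smallest norm gives
$$\|Y_s\|^2\le\frac2\ell\|Y\|^2+2\ell\sum_t\|RY_{t-1}-Y_t\|^2=\frac2\ell\langle Y,HY\rangle.$$
Hence $0\le\alpha\le2$, $\ 0\preceq\Gamma\preceq2I$ and $\chi\le\sqrt{\alpha\beta}\le2$.

It remains to bound $\chi$ from below. Write the solution of $HY=(1,0,\dots,0)$ as $Y_t=\upsilon_t\mathbf e_t$. Summing its scalar equations gives
$$\sum_{t=0}^\ell\upsilon_t=1,\qquad\ell^2(\upsilon_{t-1}-\upsilon_t)=\sum_{s\ge t}\upsilon_s\quad(1\le t\le\ell).$$
By backward induction, all $\upsilon_t$ have the sign of $\upsilon_\ell$. They are therefore positive and decreasing, and $\upsilon_{t-1}\le(1+1/\ell)\upsilon_t$. Thus $1\le(\ell+1)\upsilon_0\le6\ell\upsilon_\ell=6\chi$. ∎
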